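# THE DEGREE THRESHOLD FOR PRIVATE HIERARCHICAL CLUSTERING OF WELL-CLUSTERABLE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On graphs with $k$ clusters, edge differential privacy can force a factor $\Omega(k)$ in Dasgupta's cost, but the known hard instances have degree $O(1/\epsilon)$. We determine how large the degrees must be for this loss to disappear. On large graphs with minimum degree at least $d\ge1/\epsilon$ and $\lambda_{k+1}\ge\lambda$, the best approximation factor under pure $\epsilon$-edge privacy has order $1+(k/x)e^{-\Theta(x)}$, where $x=\epsilon\lambda d$. The degree threshold for a constant factor is therefore $\Theta(\log k/(\epsilon\lambda))$, and the factor tends to one above it. Earlier worst-case guarantees need degree $\Omega(k/\epsilon)$. Our upper bound is a $(1+\gamma)$ approximation in which each vertex contributes an additive error exponentially small in its own degree. It assumes nothing about $\lambda_k$ and needs no planted partition. The results are information-theoretic: the algorithm is not efficient.

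## 1 INTRODUCTION

A hierarchical clustering (HC) tree of a weighted graph $G=(V,w)$ is a rooted binary tree whose leaves are the $n$ vertices. Dasgupta (2016) measures its quality by

$$\mathrm{cost}_G(T)=\sum_{\{u,v\}}w_{uv}\,|T[u\vee v]|,$$

where $|T[u\vee v]|$ counts the leaves below the lowest common ancestor (LCA) of $u$ and $v$. Let $\mathrm{OPT}$ be the minimum cost.

**Private Hierarchical Clustering.** Under pure $\epsilon$-edge differential privacy (DP), Imola et al. (2023) obtain additive error $O(n^2\log n/\epsilon)$ in exponential time, and show that $\Omega(n^2/\epsilon)$ is necessary on general graphs. Anonymous (2026) obtains multiplicative guarantees on well-clusterable graphs from noisy degrees alone. The factor is $O(k/\epsilon)$ for $k$ nearly regular clusters of constant inner conductance. That paper also proves an $\Omega(k)$ lower bound for all private algorithms on $k$ disjoint $d$-regular expanders.

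This lower bound requires $\epsilon d\le0.15\ln2$. In the other direction, $k$ equal disjoint expanders have $\mathrm{OPT}=\Theta(dn^2/k)$, so an additive error of $n^2/\epsilon$ certifies a constant factor only when $\epsilon d=\Omega(k)$. To study the range in between, we make the degree a parameter. Write $\lambda_1\le\lambda_2\le\cdots$ for the normalized Laplacian eigenvalues.

**Definition 1.1** (Optimal private factor). $\mathcal R=\mathcal R(n,k,\lambda,d,\epsilon)$ is the infimum, over $\epsilon$-edge-DP algorithms $\mathcal A$, of the worst value of $\mathbb E\,\mathrm{cost}_G(\mathcal A(G))/\mathrm{OPT}$ over $n$-vertex graphs with $\lambda_{k+1}\ge\lambda$ and all weighted degrees at least $d$.

Our question is the following.

> *How large must the degrees be before privacy stops costing a factor that grows with the number of clusters?*

### 1.1 Our Results

**Noisy-Address Hierarchy.** Our algorithm also begins by releasing noisy degrees, but it uses them to calibrate a second source of noise.

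**Theorem 1.2** (Noisy-Address Hierarchy, informal). *For every $\gamma\in(0,1]$ and $\lambda>0$ there is an algorithm that is $\epsilon$-edge DP on all inputs and, whenever $\lambda_{k+1}\ge\lambda$, returns a tree with*

$$\mathbb E\,\mathrm{cost}_G(T)\le(1+\gamma)\mathrm{OPT}+O_\gamma\!\left(\frac n\epsilon\right)\Big(k\log^2n+\sum_{v}e^{-\Omega_\gamma(\epsilon\lambda d_v)}\Big).$$

The general additive bound charges about $n/\epsilon$ to every vertex. Here that charge decays exponentially with the vertex's degree $d_v$. Low-degree and isolated vertices are allowed.

**The Degree Threshold.** Matching lower bounds determine $\mathcal R$.

**Theorem 1.3** (Optimal factor). *Let $0<\epsilon\le1$, $d\ge1/\epsilon$, $0<\lambda\le1/3$ and $k\ge2$. Let $n\ge k/\lambda$ be a multiple of $4k$, and put $x=\epsilon\lambda d$. For an absolute constant $c>0$,*

$$\Omega\!\left(1+\frac kx\Big(e^{-24x}+\frac kn\Big)\right)\le\mathcal R\le O\!\left(1+\frac kx\Big(e^{-cx}+\frac{k\log^2n}{n}\Big)\right).$$

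*If $n\ge k^2\log^2n$, the terms involving $n$ can be dropped, and:*

- *$\mathcal R=\Omega(\sqrt k)$ for $x\le(\log k)/50$;*
- *$\mathcal R=O(1)$ for $x\ge C\log k$, where $C$ is an absolute constant;*
- *$\mathcal R=1+o(1)$ as $x/\log k\to\infty$.*

The required value of $\epsilon d$ thus falls from linear to logarithmic in $k$, and it does not grow with $n$.

**Regular Graphs.** For constant $\lambda$, the exponential term is needed on every regular graph, up to relabeling.

**Theorem 1.4** (Regular graphs, informal). *Let $G$ be $d$-regular, with $\lambda_{k+1}=\Omega(1)$, $\epsilon\le1\le\epsilon d$ and $n\ge k^2\log^2n$. The least expected cost that a private algorithm can guarantee on all relabelings of $G$ has order $\mathrm{OPT}+dn^2e^{-\Theta(\epsilon d)}$.*

In particular, the logarithmic threshold also holds for unweighted graphs. Algorithms that see only degrees lose a factor $\Omega(k)$ for every $d$ (Theorem 4.2).

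**Limitations.** The constants in the two exponents differ, and the terms involving $n$ differ by a factor $\log^2n$. The algorithm searches an exponentially large set, and we report no experiments. Some inefficiency is expected: scaling up the weights makes the additive term in Theorem 1.2 negligible, and constant-factor approximation is hard under the Small-Set Expansion Hypothesis (Charikar & Chatziafratis, 2017). We leave open whether an efficient algorithm attains the threshold for constant $\lambda$.

### 1.2 Other Related Work

**Private cuts and clustering.** Eliáš et al. (2026) release all cuts with nearly linear additive error in polynomial time and apply this to HC. Liu & Meng (2026) give tight bounds for cut release, and Imola et al. (2026) extend the $\Omega(n^2/\epsilon)$ HC lower bound to approximate DP. Deng et al. (2025) obtain multiplicative guarantees when the topology is public. For hierarchical block models, Imola et al. (2023) obtain a $1+o(1)$ factor under approximate DP. He et al. (2024) privately recover nearly balanced flat clusters. The closest precedent for our exponential rate is the private misclassification rate for two-block random graphs in Chen et al. (2023).

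**Sources of the techniques.** Proving privacy of a noisy optimum by shifting noise at the endpoints of an edge is due to Dalirrooyfard et al. (2023) and Chandra et al. (2024). Our noise modifies the $\ell_\infty$ mechanism (Hardt & Talwar, 2010; Steinke & Ullman, 2016), and we reweight it as in the exponential mechanism (McSherry & Talwar, 2007). Rounding cuts to the bottom eigenspace is the idea behind subspace enumeration (Kolla, 2011; Arora et al., 2010).

## 2 PRELIMINARIES

### 2.1 Graphs and Hierarchical Clustering

Graphs are undirected and loopless, with nonnegative weights and $n\ge2$. Let $d_v=\sum_uw_{uv}$ and $\mathrm{vol}(S)=\sum_{v\in S}d_v$. For $\sigma\in\{\pm1\}^V$, let $\mathrm{cut}(\sigma)$ be the weight of the edges whose endpoints have different signs. Eigenvalues are computed after deleting isolated vertices. Logarithms are natural unless a base is shown, and $a_+=\max\{a,0\}$.

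### 2.2 Differential Privacy

Two graphs on a public vertex set are adjacent if their weight vectors are within $\ell_1$ distance one. An algorithm is $\epsilon$-edge DP if passing to an adjacent graph changes the probability of every output event by a factor at most $e^\epsilon$. At distance $D$, group privacy bounds this factor by $e^{\epsilon\lceil D\rceil}$. We also use the Laplace mechanism and composition (Dwork & Roth, 2014).

### 2.3 Consequences of the Spectral Condition

The spectrum enters our upper bounds through two facts, proved in Appendix A.1.

**Lemma 2.1** (Rounding cuts). *If $\lambda_{k+1}\ge\lambda>0$, there is a set $\mathcal N\subseteq\{\pm1\}^V$ of size at most $(en)^k$ such that every $\sigma\in\{\pm1\}^V$ has some $\nu\in\mathcal N$ with*

$$\mathrm{vol}\{v:\sigma_v\ne\nu_v\}\le4\,\mathrm{cut}(\sigma)/\lambda.$$

**Lemma 2.2** (Size of the optimum). *If $\lambda_{k+1}\ge\lambda$, all degrees are at least $d$, and $n\ge2k$, then $\mathrm{OPT}\ge\lambda dn^2/(8k)$.*

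## 3 ADDRESSES AND PRIVATE HIERARCHIES

We first encode trees so that the charge for an edge depends only on labels at its endpoints. We then add noise to the labels and optimize. Appendix A contains the full proofs.

### 3.1 Encoding Trees by Addresses

Fix an integer $b\ge2$, and set

$$q=2^b-1,\qquad t_i=(3/4)^{i-1}n,\qquad p_i(j)=\frac{t_i}{2}\Big(1+\frac jq\Big).$$

Let $J=O(\log n)$ be the least integer with $t_{J+1}<2$. An *address* is a word in $\{0,\dots,q\}^J$. An assignment $z=(z_v)$ of distinct addresses is *feasible* if the following holds for every $i\le J$, every prefix of length $i-1$ and every $j$: at most $p_i(j)$ vertices have that prefix followed by a symbol at most $j$.

The tree $T_z$ is built recursively. At each prefix, the subtrees for the occupied next symbols are joined one at a time in increasing order. This applies the bucket ordering of Anonymous (2026) at every scale.

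If $z_u$ and $z_v$ first differ in position $i$, put

$$\rho(z_u,z_v)=p_i(\max\{z_{ui},z_{vi}\})\in[t_i/2,t_i].$$

Define $K_G(z)=\sum_{\{u,v\}}w_{uv}\rho(z_u,z_v)$. Write each symbol $z_{vi}$ in binary as $b$ signs $\sigma_{vir}(z)$, and let $\sigma_{ir}(z)\in\{\pm1\}^V$ collect these signs over all vertices.

**Lemma 3.1** (Address properties). *For feasible $z,z'$:*

*(a) $\mathrm{cost}_G(T_z)\le K_G(z)$. Some feasible $z^*$ has $K_G(z^*)\le(1+1/q)\mathrm{OPT}$.*

*(b) $\sum_{i,r}t_i\,\mathrm{cut}(\sigma_{ir}(z))\le8bK_G(z)$.*

*(c) $|\rho(z_u,z_v)-\rho(z'_u,z'_v)|\le h_u+h_v$, where $h_v=\sum_it_i\mathbf 1[z_{vi}\ne z'_{vi}]$.*

### 3.2 Noisy-Address Hierarchy

For arrays indexed by $(v,i,r)$, write

$$\langle\xi_v,\sigma_v\rangle=\sum_{i,r}t_i\xi_{vir}\sigma_{vir},\qquad\langle\xi,\sigma\rangle=\sum_v\langle\xi_v,\sigma_v\rangle.$$

Note that $\sum_{i,r}t_i\le4bn$. The perturbed optimum is

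$$M_G(\xi)=\max_{z\text{ feasible}}\big(\langle\xi,\sigma(z)\rangle-K_G(z)\big).\tag{1}$$

Its maximizer is unique for almost every $\xi$.

---

**Algorithm 1:** NOISY-ADDRESS HIERARCHY

**Input:** a graph $G$; $\epsilon>0$; $\gamma\in(0,1]$; $\lambda\in(0,2]$

**Output:** an HC tree on $V$

1. Set $b=\lceil\log_2(5/\gamma)\rceil$, $\alpha=\gamma\lambda/(2^{15}b^2)$ and $\eta=\epsilon/(128bn)$.
2. For each $v$, draw $\hat d_v=d_v+\mathrm{Lap}(8/\epsilon)$ independently, and set
$$m_v=\max\{1,\alpha\epsilon\hat d_v\},\qquad R_{vi}=\frac{16b}{\epsilon}\Big(m_v+\frac{i^2}{m_v}\Big).$$
3. Define a probability density on $\mathbb R^{J\times b}$ by
$$f_v(\xi_v)\propto\exp\Big(-\frac\epsilon4\max_{i,r}(|\xi_{vir}|-R_{vi})_+\Big).$$
4. Draw $\xi$ with density proportional to $e^{\eta M_G(\xi)}\prod_vf_v(\xi_v)$.
5. Return $T_{\hat z}$, where $\hat z$ attains (1).

---

**Theorem 3.2** (Noisy-Address Hierarchy). *Algorithm 1 is $\epsilon$-edge DP on all inputs. If $\lambda_{k+1}\ge\lambda$, then*

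$$\mathbb E\,\mathrm{cost}_G(T_{\hat z})\le(1+\gamma)\mathrm{OPT}+O\Big(\frac{b^2n}{\epsilon}\Big)\Big(k\log^2n+\sum_ve^{-\alpha\epsilon d_v/4}\Big),$$

*with an absolute implied constant.*

*Proof idea.* A change to one edge is undone by shifting all noise coordinates of its endpoints toward their current addresses. This shift has small $\ell_\infty$ norm, so privacy is paid once for all levels.

For utility, we round each bit of $\hat z$ to $\mathcal N$. Noise below a small multiple of $\lambda d_v$ is paid for by a small fraction of $K_G(\hat z)$, so only the excess matters. For high-degree $v$, the density $f_v$ has no excess in the first $\Omega(m_v)$ levels, except with probability $e^{-\Omega(m_v)}$. Later levels have exponentially small weight $t_i$. The reweighting in Step 4 cancels the noise on the rounded bits, leaving a term proportional to $\log|\mathcal N|$. □

**Remark 3.3** (Pointwise certificates). The proof uses only the conclusion of Lemma 2.1. Suppose, as in Anonymous (2026, Theorem 3.3), that $V$ splits into $k$ clusters of inner conductance at least $h$, and that each vertex keeps a $1/\kappa$ fraction of its degree inside its cluster. Round $\sigma$ to its majority sign, by induced volume, on each cluster. This changes volume at most $(\kappa/h)\mathrm{cut}(\sigma)$, so Theorem 3.2 also holds with $\lambda=h/\kappa$.

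### 3.3 The Approximation Factor

Dividing by the bound of Lemma 2.2 gives the following.

**Corollary 3.4.** *If $n\ge2k$ and $x=\epsilon\lambda d$, then for every $\gamma\in(0,1]$, with $b=\lceil\log_2(5/\gamma)\rceil$,*

$$\mathcal R\le1+\gamma+O\Big(\frac{b^2k}{x}\Big)\left(\frac{k\log^2n}{n}+\exp\Big(-\frac{\gamma x}{2^{17}b^2}\Big)\right).$$

## 4 LOWER BOUNDS

All our lower bounds come from one exchange argument. Divide $V$ into $m\ge2$ blocks $U_1,\dots,U_m$ of equal size. Fix a graph $G_0$ on $V$, and a graph $F$ on $[m]$ with total weight $W$ and maximum weighted degree $D$. For a permutation $\pi$ of $[m]$, form $G_\pi$ from $G_0$ by adding each weight $w_F(i,j)$, spread uniformly over the pairs between $U_{\pi(i)}$ and $U_{\pi(j)}$.

**Lemma 4.1** (Exchange). *For every $\epsilon$-edge-DP algorithm $\mathcal A$, some $\pi$ satisfies*

$$\mathbb E\,\mathrm{cost}_{G_\pi}(\mathcal A(G_\pi))\ge e^{-\epsilon\lceil4D\rceil}\,Wn/4.$$

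**Theorem 4.2** (Every regular graph). *For every $d$-regular graph and every $\epsilon$-edge-DP algorithm, the expected cost on some relabeling of the graph is at least $e^{-\epsilon\lceil4d\rceil}dn^2/8$. For an algorithm whose output law depends only on the labeled degree vector, the bound is $dn^2/8$.*

On $k$ equal disjoint unweighted $d$-regular expanders, $\mathrm{OPT}\le dn^2/(2k)$. The two approximation factors are therefore at least $ke^{-4\epsilon d}/4$ and $k/4$.

**Theorem 4.3** (Every spectral gap). *Under the hypotheses of Theorem 1.3,*

$$\mathcal R=\Omega\Big(\frac kx\Big(e^{-24x}+\frac kn\Big)\Big).$$

*Proof idea.* For the first term, the blocks are pairs of vertices joined by heavy edges. Such a pair can change clusters at distance $O(\lambda d+1/\epsilon)$. For the second term, the blocks are whole clusters, joined by a hidden light matching. Appendix B gives the proofs and deduces Theorems 1.3 and 1.4. □

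## A PROOFS FOR THE UPPER BOUND

### A.1 Spectral Facts

Isolated vertices have zero volume, so we give them sign $+1$ and delete them. Take eigenvectors for $\lambda_1,\dots,\lambda_k$, divide their $v$th coordinates by $\sqrt{d_v}$, and let $H$ be their span. For every $g\in\mathbb R^V$,

$$\sum_{\{u,v\}}w_{uv}(g_u-g_v)^2\ge\lambda\min_{g'\in H}\sum_vd_v(g_v-g'_v)^2.\tag{2}$$

*Proof of Lemma 2.1.* Let $\mathcal N$ consist of the sign patterns of vectors in $H$, with $\mathrm{sign}(0)=1$. This family has VC dimension at most $k$, so the Sauer–Shelah lemma gives $|\mathcal N|\le(en)^k$.

Apply (2) to $g=\sigma$; the left side is $4\,\mathrm{cut}(\sigma)$. Let $\nu$ be the sign pattern of the minimizer $g'$. Each vertex with $\nu_v\ne\sigma_v$ has $|\sigma_v-g'_v|\ge1$, which gives the claim. □

*Proof of Lemma 2.2.* Put $t=n/(2k)\ge1$. The maximal subtrees with at most $t$ leaves in an optimal tree form a partition $\mathcal P$. Let $\Pi$ be the Euclidean projection onto $H$. The vectors $\mathbf 1_P/\sqrt{|P|}$ are orthonormal, so $\sum_P\|\Pi\mathbf 1_P\|^2\le t\,\mathrm{tr}\,\Pi=n/2$.

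Sum (2) over the indicators of the parts. Twice the weight between parts is at least

$$\lambda d\sum_{P\in\mathcal P}\big(|P|-\|\Pi\mathbf 1_P\|^2\big)\ge\lambda dn/2.$$

Every edge between parts has LCA size greater than $t$. Hence $\mathrm{OPT}\ge t\lambda dn/4$. □

### A.2 Addresses

*Proof of Lemma 3.1.* (a) Suppose $z_u,z_v$ first differ in position $i$. The leaves below their LCA share their common prefix and have next symbol at most $\max\{z_{ui},z_{vi}\}$. By feasibility there are at most $\rho(z_u,z_v)$ such leaves.

We construct $z^*$ one position at a time, maintaining that each prefix of length $i-1$ is held by a set $U$ of at most $t_i$ vertices. Restrict an optimal tree to $U$; this cannot increase LCA sizes. From the root, follow larger children until reaching a node with at most $t_i/2$ leaves, possibly the root itself. Such a node exists because $t_i\ge2$. Give its leaves symbol $0$.

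Each earlier node on this path has some size $s\in(t_i/2,t_i]$. Give the leaves of its other child the least symbol $j$ with $p_i(j)\ge s$. The vertices with symbols at most $j$ then form a node on the path of size at most $p_i(j)$, as feasibility requires.

Among the subtrees that receive a given symbol $j\ge1$, the lowest has at most $t_i/2$ leaves. The others together have at most $p_i(j)-p_i(j-1)=t_i/(2q)$ leaves. Every symbol is thus held by at most $t_{i+1}$ vertices. This maintains the invariant, and $t_{J+1}<2$ makes the final addresses distinct.

A pair first separated in position $i$ has restricted LCA size $s>t_i/2$. Its value of $\rho$ is at most $s+t_i/(2q)\le(1+1/q)s$. Summing over edges proves (a).

(b) An edge whose addresses first differ in position $i$ has coefficient at most $b\sum_{i'\ge i}t_{i'}\le4bt_i\le8b\rho(z_u,z_v)$ on the left side.

(c) We may assume that $(z_u,z_v)\ne(z'_u,z'_v)$. Let $i$ be the first position with $(z_{ui},z_{vi})\ne(z'_{ui},z'_{vi})$. If $z_u,z_v$ differ before $i$, the two values of $\rho$ agree. Otherwise both lie in $[0,t_i]$, and $t_i\le h_u+h_v$. □

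### A.3 Privacy

*Proof of Theorem 3.2, privacy.* The degree vector has $\ell_1$ sensitivity two, so Step 2 is $\epsilon/4$-DP. Fix its output, adjacent graphs $G,G'$, and a feasible $z$. Put $\Delta_v=\sum_u|w_{uv}-w'_{uv}|$, so that $\sum_v\Delta_v\le2$. Consider the translation

$$\xi'_{vir}=\xi_{vir}+\Delta_v\sigma_{vir}(z).$$

For any competitor $z'$, this translation increases $\langle\xi,\sigma(z)-\sigma(z')\rangle$ by at least $2\sum_v\Delta_vh_v$. By Lemma 3.1(c), replacing $G$ by $G'$ changes $K(z)-K(z')$ by at most $\sum_v\Delta_vh_v$. So if $z$ attains $M_G(\xi)$, it also attains $M_{G'}(\xi')$.

For such $\xi$, we compare the three factors of the density in Step 4.

- Each $\log f_v$ is $(\epsilon/4)$-Lipschitz in $\ell_\infty$, so $\prod_vf_v(\xi'_v)\ge e^{-\epsilon/2}\prod_vf_v(\xi_v)$.
- We have $|K_G-K_{G'}|\le n$, and the translation increases $\langle\xi,\sigma(z)\rangle$. Thus $M_{G'}(\xi')\ge M_G(\xi)-n$.
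- We have $|M_G-M_{G'}|\le n$ pointwise, so the normalizing constants differ by a factor at most $e^{\eta n}$.

The normalizing constants are finite by Lemma A.1 below. Integration gives

$$\Pr\nolimits_G[\hat z=z]\le e^{\epsilon/2+2\eta n}\Pr\nolimits_{G'}[\hat z=z].$$

Since $2\eta n\le\epsilon/4$, composition with Step 2 gives $\epsilon$-DP. □

### A.4 The Noise at One Vertex

Set $\tau=128b\alpha=\gamma\lambda/(256b)$, and define the excess noise at $v$ by

$$X_v=2\sum_{i,r}t_i\big(|\xi_{vir}|-\tau d_v\big)_+.$$

Write $\mathbb E_f$ for expectation under $\prod_vf_v$, with the noisy degrees fixed.

**Lemma A.1** (Excess noise). *The quantity $\Lambda_v=\mathbb E_fe^{\eta\langle\xi_v,\nu_v\rangle}$ is finite and is the same for every sign array $\nu_v$. Moreover,*

$$\mathbb E_f\,e^{\eta\langle\xi_v,\nu_v\rangle+\eta X_v}\le\Lambda_ve^{B_v},$$

*where $B_v$ does not depend on $\nu_v$ and has expectation $O(be^{-\alpha\epsilon d_v/4})$ over the noisy degree.*

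*Proof.* Drop the index $v$ and put $y=\alpha\epsilon d_v$. Let $\theta=\tau d_v/2=64by/\epsilon$.

*A mixture of boxes.* Draw $s\ge0$ with density proportional to $e^{-\epsilon s/4}\prod_i(R_i+s)^b$. Given $s$, draw the $\xi_{ir}$ independently and uniformly from $[-R_i-s,R_i+s]$. Integrating out $s$ shows that $\xi$ has density $f$.

Reweight this joint law by $e^{\eta\langle\xi,\nu\rangle}$. The boxes are symmetric, so neither the total mass nor the new law of $s$ depends on $\nu$. The new density of $s$ is proportional to

$$e^{-\epsilon s/4}\prod_i\sinh\big(\eta t_i(R_i+s)\big)^b.$$

Since $\coth a\le1+1/a$, its logarithmic derivative is at most

$$-\frac\epsilon4+4\eta bn+\frac{\epsilon}{16}\sum_{i\ge1}\frac{m}{m^2+i^2}\le-\frac\epsilon4+\frac\epsilon{32}+\frac\epsilon8=-\frac{3\epsilon}{32}.$$

Here the sum is bounded by $\int_0^\infty m/(m^2+a^2)\,da<2$. Hence $\Lambda$ is finite, and the reweighted $s$ is stochastically dominated by an exponential variable of rate $3\epsilon/32$.

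*The exponential moment.* From $|\xi_{ir}|\le R_i+s$ we get

$$\eta X\le2\eta b\sum_it_i(R_i-\theta)_++8\eta bn(s-\theta)_+=\frac b4S+\frac\epsilon{16}(s-\theta)_+,$$

where

$$S=\sum_{i\le J}(3/4)^{i-1}\big(m+i^2/m-4y\big)_+.$$

By the stochastic domination, the reweighted expectation of $e^{\epsilon(s-\theta)_+/16}$ is at most $1+2e^{-3\epsilon\theta/32}=1+2e^{-6by}$. We can therefore take $B=bS/4+2e^{-6by}$.

*Averaging over the noisy degree.* It remains to show $\mathbb ES=O(e^{-y/4})$. We have $m=\max\{1,y+\zeta\}$, where $\zeta$ is Laplace with scale $8\alpha\le1$. If $y\le2$, then $S=O(1+|\zeta|)$, which suffices.

Suppose $y>2$. When $|\zeta|\le y/2$, we have $y/2\le m\le3y/2$. The terms with $i\le y$ then vanish, and

$$S\le\sum_{i>y}(3/4)^{i-1}i^2=O(e^{-y/4}),$$

because $\log(4/3)>1/4$. When $|\zeta|>y/2$, we use $m\le4y+|\zeta|$ and $m\ge1$ to get $S=O(1+|\zeta|)$. This event contributes $O((1+y)e^{-y/2})=O(e^{-y/4})$ to the expectation. □

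### A.5 Utility

*Proof of Theorem 3.2, utility.* Fix the noisy degrees. Given a feasible $z$, use Lemma 2.1 to round each $\sigma_{ir}(z)$ to some $\nu_{ir}\in\mathcal N$. At each disagreement, split $|\xi_{vir}|$ into a part at most $\tau d_v$ and the excess. By Lemma 3.1(b),

$$\langle\xi,\sigma(z)-\nu\rangle\le\frac{8\tau}{\lambda}\sum_{i,r}t_i\,\mathrm{cut}(\sigma_{ir}(z))+\sum_vX_v\le\frac\gamma4K_G(z)+\sum_vX_v.$$

Taking $z=\hat z$ gives, for every $\xi$,

$$M_G(\xi)+(1-\gamma/4)K_G(\hat z)\le\max_{\nu\in\mathcal N^{bJ}}\langle\xi,\nu\rangle+\sum_vX_v.\tag{3}$$

Testing (1) with $z^*$ bounds the normalizing constant of Step 4 from below:

$$Z=\mathbb E_fe^{\eta M_G(\xi)}\ge e^{-\eta K_G(z^*)}\prod_v\Lambda_v.\tag{4}$$

Exponentiate (3), replace the maximum by a sum, and apply Lemma A.1 independently at each vertex. Under the law of Step 4,

$$\begin{aligned}
\mathbb E\,e^{\eta(1-\gamma/4)K_G(\hat z)}
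&=Z^{-1}\,\mathbb E_f\,e^{\eta M_G(\xi)+\eta(1-\gamma/4)K_G(\hat z)}\\
&\le Z^{-1}|\mathcal N|^{bJ}\prod_v\Lambda_ve^{B_v}\\
&\le e^{\eta K_G(z^*)}(en)^{kbJ}e^{\sum_vB_v},
\end{aligned}$$

where the last step uses (4). Apply Jensen's inequality and then average over the noisy degrees:

$$(1-\gamma/4)\,\mathbb EK_G(\hat z)\le K_G(z^*)+\frac{O(b)}{\eta}\Big(k\log^2n+\sum_ve^{-\alpha\epsilon d_v/4}\Big).$$

Our choice of $b$ gives $1/q\le\gamma/4$. Lemma 3.1(a) and $(1+\gamma/4)/(1-\gamma/4)\le1+\gamma$ finish the proof. □

## B PROOFS OF THE LOWER BOUNDS AND THE THRESHOLD

### B.1 The Exchange Argument

*Proof of Lemma 4.1.* Let $\pi$ be uniformly random. For $i\ne j$, let $g(i,j)$ be the expected LCA size in $\mathcal A(G_\pi)$ of a random vertex of $U_{\pi(i)}$ and a random vertex of $U_{\pi(j)}$.

Fix a tree and a vertex $v$. At least $n/2$ vertices lie outside the block of $v$. Among their LCA sizes with $v$, the $r$th smallest exceeds $r$, so the average is at least $n/4$. Hence every $i$ has some $j'\ne i$ with $g(i,j')\ge n/4$.

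Given $j\ne i$, obtain $\pi'$ from $\pi$ by exchanging its values at $j$ and $j'$. Then $\pi'$ is uniform, $\pi'(i)=\pi(i)$ and $\pi'(j')=\pi(j)$. The graphs $G_\pi$ and $G_{\pi'}$ are within distance $4D$. Group privacy gives

$$g(i,j)\ge e^{-\epsilon\lceil4D\rceil}g(i,j')\ge e^{-\epsilon\lceil4D\rceil}n/4.$$

Summing over the edges of $F$ proves the bound on average over $\pi$, and so for some $\pi$. □

*Proof of Theorem 4.2.* Use singleton blocks, let $G_0$ be empty, and let $F$ be the given graph, so $W=dn/2$. An algorithm that sees only degrees has the same output law on every $G_\pi$, so for it the exchange loses no factor. □

### B.2 Every Spectral Gap

*Proof of Theorem 4.3.* Put $s=n/k$, which is a multiple of four, and $a=3\lambda d\le d$. Both constructions below have $k$ clusters of size $s$, with weight at least $a/s$ on every pair within a cluster. All their degrees lie in $[d,3d]$.

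If $g$ sums to zero on each cluster, then

$$\sum_{\{u,v\}}w_{uv}(g_u-g_v)^2\ge a\sum_vg_v^2\ge\lambda\sum_vd_vg_v^2.$$

Such vectors form a subspace of codimension $k$, so $\lambda_{k+1}\ge\lambda$.

*Moving heavy pairs.* Let $G_0$ be a perfect matching with weight $d$ per edge, and take its edges as the blocks. Let $F$ consist of $k$ disjoint cliques on $s/2$ blocks each, with weight $4a/s$ per edge. Add to $F$ a perfect matching inside these cliques, with weight $1/\epsilon$ per edge. Then $D\le2a+1/\epsilon$ and $W\ge n/(4\epsilon)$. Lemma 4.1 gives expected cost at least

$$e^{-24x-5}\,n^2/(16\epsilon).$$

Joining the heavy pairs, then the matched blocks, and then the clusters shows that

$$\mathrm{OPT}\le dn+n/\epsilon+nas/2\le4\lambda dn^2/k.\tag{5}$$

Here we used $1/\epsilon\le d$ and $n\ge k/\lambda$. Thus $\mathcal R=\Omega((k/x)e^{-24x})$.

*Matching whole clusters.* Let $G_0$ consist of $k$ disjoint $s$-cliques with weight $a/s$ per edge, plus a perfect matching inside them with weight $d$ per edge. Take the cliques as blocks. Let $F$ be a matching of $\lfloor k/2\rfloor\ge k/3$ edges of weight $1/\epsilon$. Lemma 4.1 gives expected cost at least $e^{-5}kn/(12\epsilon)$.

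Joining the heavy pairs, then the cliques, and then the matched cliques gives (5) again. Thus $\mathcal R=\Omega(k^2/(xn))$. The larger of the two bounds proves the theorem. □

### B.3 The Threshold

*Proof of Theorem 1.3.* The lower bound follows from Theorem 4.3 and $\mathcal R\ge1$. The upper bound is Corollary 3.4 with $\gamma=1$.

If $n\ge k^2\log^2n$, the terms involving $n$ contribute $O(1/x)$. This is absorbed by the constant term when $x\ge1$, and by the exponential term when $x<1$. The first two cases follow by substitution. If $x/\log k\to\infty$, Corollary 3.4 gives $\limsup\mathcal R\le1+\gamma$ for every fixed $\gamma\in(0,1]$, which is the third case. □

*Proof of Theorem 1.4.* Theorem 4.2 and the trivial bound $\mathrm{OPT}$ give the lower bound. For the upper bound, apply Theorem 3.2 with $\gamma=1$. We have $n^2/\epsilon\le dn^2$, and Lemma 2.2 gives $nk\log^2n/\epsilon\le dn^2/k=O(\mathrm{OPT})$. □
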